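# On the exact rate of convergence of fully connected deep neural network regression estimates in growing dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kohler and Langer showed that least squares estimates based on fully connected ReLU networks attain the rate $n^{-2p/(2p+K)}$, up to logarithms, in hierarchical composition models of smoothness $p$ and order $K$. The dimension $d$ enters only their constants. We determine what happens when $d$ grows with the sample size $n$. With the best choice of depth and width, the rate is
$$n^{-2p/(2p+K)}+(d/n)^{4p/(4p+K)}.$$
This is exact up to constants for networks of bounded width, and up to logarithms over all sufficiently large depths and widths. For networks of at most logarithmic depth, $d$ has to be replaced by $d\sqrt{\log n}$. Hence these estimates match sparse networks up to $d\approx n^{K/(4p+2K)}$ and are polynomially worse beyond that point. The lower bounds hold for every minimizer of the empirical risk and every data-dependent choice of the architecture. They rest on a new packing bound for the first hidden layer, and on an argument showing that a least squares fit cannot confine its overfitting to a set of negligible probability.

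## 1 Introduction

A common explanation for the success of deep learning is that its rate of convergence does not depend on the input dimension when the regression function is built from functions of few variables. Such results are usually proved for fixed dimension. In this article we ask how large the dimension may actually be for the simplest estimate to which they apply: least squares over networks whose hidden layers have equal width, with no constraint on the weights.

### 1.1 Nonparametric regression

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d. with values in $[-1,1]^d\times\mathbb R$. We write $\mu$ for the distribution of $X$, $m(x)=\mathbf E\{Y\mid X=x\}$ for the regression function, and $\xi_i=Y_i-m(X_i)$ for the noise. An estimate $m_n$ is judged by its $L_2$-error
$$\|m_n-m\|_\mu^2=\int|m_n(x)-m(x)|^2\,\mu(dx).$$

### 1.2 Neural networks

Let $\sigma(t)=\max\{t,0\}$, applied componentwise. The class $\mathcal F(L,r)$ consists of all functions
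$$A_L\circ\sigma\circ A_{L-1}\circ\dots\circ\sigma\circ A_0:\mathbb R^d\to\mathbb R,$$
where the $A_i$ are arbitrary affine maps and each of the $L$ hidden layers has $r$ neurons. For $r\ge2$ these classes increase in $L$ and in $r$.

We call $f\in\mathcal F$ a *least squares estimate* in a class $\mathcal F$ if
$$\sum_{i=1}^n|Y_i-f(X_i)|^2<\inf_{g\in\mathcal F}\sum_{i=1}^n|Y_i-g(X_i)|^2+1.\tag{1}$$
Such functions always exist, and every exact minimizer is one of them.

### 1.3 Curse of dimensionality

**Definition 1.** Let $p=q+s$ with $q\in\mathbb N_0$ and $0<s\le1$. A function on $\mathbb R^K$ is *$(p,C)$-smooth* if its partial derivatives of order $q$ exist and are Hölder continuous with exponent $s$ and constant $C$.

For such functions the minimax rate is $n^{-2p/(2p+K)}$ (Stone [19]). Bauer and Kohler [2] and Schmidt-Hieber [16] showed that sparse networks attain this rate, up to logarithms, for compositions of such functions in any fixed dimension $d$. Kohler and Langer [8] removed the sparsity constraint. They proved the bound $(\log n)^6n^{-2p/(2p+K)}$ for least squares over $\mathcal F(L,r)$ in two regimes:
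$$\text{(a) } L\asymp\log n,\ r\asymp s_n,\qquad\text{(b) } L\asymp s_n\log n,\ r\text{ constant},\qquad s_n=n^{\frac{K}{2(2p+K)}}.\tag{2}$$
The logarithmic factors have since been reduced, see Fan, Gu and Zhou [5] and Nagler and Langer [13]. For Hölder classes and bounded weights they were removed by Nagler [12], following Ou and Bölcskei [15]. In all these results $d$ is fixed. Fan and Gu [4] treat large $d$ with a different estimate, which uses a preliminary projection and a penalty.

Less is known about lower bounds for the least squares estimate itself. For fixed $d$ and heavy-tailed noise, it is shown in [5] that *some* approximate minimizer has a large error. Kur and Rakhlin [9] give lower bounds for convex classes. Ng [14] showed that rotationally invariant learning rules need a sample size linear in $d$, which suggests that full connectivity should cost $d/n$. The VC dimension bounds of Bartlett et al. [1] are nearly sharp. But they do not bound the $L_2$-error of a given minimizer from below under a continuous design, because the minimizer might fit the noise with narrow spikes. For interpolating networks this does happen (Mücke and Steinwart [11]).

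### 1.4 Main results in this article

We show that in both regimes, and below the interpolation threshold, the worst-case error of least squares over $\mathcal F(L,r)$ has the exact order
$$(L^2r^2\log r)^{-2p/K}+\frac{(L^2r^2+dLr)\log r}{n}.$$
The lower bound holds for the uniform design and for every minimizer.

The term $dLr$ means that each neuron, in whichever layer it lies, costs about $d$ degrees of freedom. Balancing this against the approximation error gives the exponent $4p/(4p+K)$, so the cost of irrelevant variables is polynomially larger than $d/n$. The factor $4$ comes from the doubled approximation order of deep networks established in [8]. For fixed $d$ this doubling leaves the statistical rate unchanged. For growing $d$ it separates deep networks from networks with one hidden layer.

The bounds are also new for fixed $d$. They show that the exact power of the logarithm is $3$ for architecture (a) in (2) and $2$ for architecture (b).

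### 1.5 Notation

We put $T_bu=\max\{-b,\min\{u,b\}\}$, $\|f\|_n^2=\frac1n\sum_if(X_i)^2$ and $\langle\xi,f\rangle_n=\frac1n\sum_i\xi_if(X_i)$. The Euclidean norm is $\|\cdot\|$.

The letter $c$ denotes positive constants that may change from line to line. They may depend on the quantities declared fixed below, but never on $n,d,L,r$ or $m$. The same applies to the constants in $\asymp$ and to the meaning of "sufficiently large $n$", which is assumed throughout.

For a class $\mathcal F$, let $\Pi(\mathcal F,N)$ be the maximum, over all $(x_1,t_1),\dots,(x_N,t_N)$, of the number of vectors $(\mathbf 1\{f(x_i)>t_i\})_{i\le N}$ with $f\in\mathcal F$. Networks depend continuously on finitely many weights, so measurability causes no difficulty.

### 1.6 Outline

Section 2 states the results. Section 3 bounds the size and the approximation error of $\mathcal F(L,r)$. Section 4 contains the probabilistic arguments, and Section 5 completes the proofs.

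## 2 Main result

Fix $l\in\mathbb N$, $C\ge1$, a finite set $\mathcal P\subset[1,\infty)\times\mathbb N$ and a truncation level $\beta\ge C+1$. We use the model of [8] with uniform constants.

**Definition 2.** The hierarchical composition models of level $0$ are the coordinate functions on $\mathbb R^d$. Those of level $i+1$ are the functions $g(f_1,\dots,f_{K'})$, where the $f_j$ have level $i$, and $g:\mathbb R^{K'}\to\mathbb R$ is $(p',C)$-smooth for some $(p',K')\in\mathcal P$, with $g$ and its derivatives of order less than $p'$ bounded by $C$. We write $\mathcal H$ for the set of models of level $l$.

From now on $(p,K)\in\mathcal P$ is a pair minimizing $p/K$. We set $\alpha=p/K$ and assume $d\ge\max\{2,K\}$.

Let $\mathcal D$ be the set of all distributions of $(X,Y)$ with $m\in\mathcal H$ and
$$\mathbf E\{e^{t(Y-m(X))}\mid X\}\le e^{t^2/2}\qquad(t\in\mathbb R).$$
Fix also any nondegenerate distribution $\nu$ on $[-1,1]$ with mean zero. In the *uniform model*, $X$ is uniform on $[-1,1]^d$, $m\in\mathcal H$, and the noise is independent of $X$ with distribution $\nu$. These distributions belong to $\mathcal D$.

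Let $\mathrm{err}^+(L,r)$ and $\mathrm{err}^-(L,r)$ be the supremum and the infimum of $\|T_\beta f-m\|_\mu^2$ over all least squares estimates $f$ in $\mathcal F(L,r)$. For a set $\mathcal A$ of architectures, put
$$R^+(\mathcal A)=\inf_{(L,r)\in\mathcal A}\ \sup_{\mathcal D}\ \mathbf E\,\mathrm{err}^+(L,r),\qquad R^-(\mathcal A)=\sup_{\mathcal D}\ \mathbf E\inf_{(L,r)\in\mathcal A}\mathrm{err}^-(L,r).$$
Then $R^-\le R^+$. In $R^+$ the architecture is fixed in advance and the worst minimizer is taken. In $R^-$ an oracle that knows $m$ chooses both after seeing the data. Finally, let
$$U=Lr\sqrt{\log r},\qquad V=(L^2r^2+dLr)\log r=U^2+dU\sqrt{\log r},$$
$$\varphi_n(d)=n^{-\frac{2p}{2p+K}}+\Big(\frac dn\Big)^{\frac{4p}{4p+K}}.$$
Below, $L_0$ and $r_0$ are constants depending only on $l$, $\mathcal P$ and $C$, and $\mathcal A_0=\{(L,r):L\ge L_0,\ r\ge r_0\}$.

**Theorem 1.** *Fix $\eta>0$ and $A\ge r_0$, and let $d\le n^{1-\eta}$.*

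**a)** *For $\mathcal A=\{(L,r)\in\mathcal A_0:L\le A\log n,\ V\le n\}$,*
$$R^-(\mathcal A)\asymp R^+(\mathcal A)\asymp\varphi_n\big(d\sqrt{\log n}\big).$$

**b)** *For $\mathcal A=\{(L,r)\in\mathcal A_0:r\le A,\ V\le n\}$,*
$$R^-(\mathcal A)\asymp R^+(\mathcal A)\asymp\varphi_n(d).$$

**c)** *With no upper restriction on the architecture,*
$$\frac{\varphi_n(d)}{c\,(\log n)^{2+2\alpha}}\le R^-(\mathcal A_0)\le R^+(\mathcal A_0)\le c\,\varphi_n(d).$$

*The lower bounds in a) and b) hold already in the uniform model. In that model, the set $\{(L,r)\in\mathcal A_0:V\le n\}$ satisfies $R^-\ge\varphi_n(d)\,n^{-c/\log\log n}$.*

**Remark 1.** The two terms of $\varphi_n(d)$ are equal at $d=s_n$. So the minimax exponent is attained if and only if $d\le s_nn^{o(1)}$. For $p=K=2$ the threshold is $n^{1/6}$, and at $d=n^{1/3}$ the rate is $n^{-8/15}$ instead of $n^{-2/3}$. For $d\ge s_n$ the two regimes of [8] are no longer equivalent: the deep one is better by the factor $(\log n)^{2p/(4p+K)}$.

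Theorem 1 is based on the following result for a single architecture. Put
$$\Lambda=\frac{\min\{r+L^{-1}\log n,\ \log n\}}{\log r}.$$
This quantity is bounded if $r$ is at least a power of $n$. It is also bounded if $r$ is bounded and $L\ge\log n$.

**Theorem 2.** *Fix $\Lambda_0\geq 1$, and let $(L,r)\in\mathcal A_0$ satisfy $V\le n$ and $\Lambda\le\Lambda_0$.*

**a)** *We have*
$$\sup\mathbf E\,\mathrm{err}^-(L,r)\asymp\sup\mathbf E\,\mathrm{err}^+(L,r)\asymp U^{-4\alpha}+\frac Vn,$$
*whether the suprema are taken over $\mathcal D$ or over the uniform model.*

**b)** *There is $c_1\ge1$ with the following property. If $V/n\ge c_1U^{-4\alpha}$, then in the uniform model, for every $m\in\mathcal H$,*
$$\mathbf P\Big\{\mathrm{err}^-(L,r)\ge\frac V{cn}\Big\}\ge1-ce^{-V/c}.$$

The architectures (2) satisfy the condition in b). Inserting them gives the following.

**Corollary 1.** *Let $\kappa=3$ for architecture (a) in (2), and $\kappa=2$ for architecture (b) with $r\ge r_0$. As long as $V\le n$, in the uniform model and for every $m\in\mathcal H$,*
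$$\mathbf E\,\mathrm{err}^\pm(L,r)\asymp(\log n)^\kappa\,n^{-\frac{2p}{2p+K}}\Big(1+\frac d{s_n\log n}\Big).$$
*In particular, these estimates are inconsistent for suitable $d\asymp n/(s_n(\log n)^{\kappa-1})$.*

For comparison we record what other architectures achieve. Let $d^*=K_{\max}^l$, where $K_{\max}$ is the largest order in $\mathcal P$.

**Proposition 1.** *Let $d\le n^{1-\eta}$.*

**a)** *For one hidden layer and every $r$,*
$$\sup_{\mathcal D}\mathbf E\,\mathrm{err}^-(1,r)\ge c\,(\log n)^{-2\alpha}(d/n)^{\frac{2p}{2p+K}}.$$

**b)** *Take $L=L_0$ and $r=\lceil s_n/\sqrt{\log n}\rceil$, but give the first hidden layer only $d^*$ neurons. Then the truncated least squares estimate has expected $L_2$-error at most $c\,(n^{-2p/(2p+K)}+d\log n/n)$ on $\mathcal D$. If each of these $d^*$ neurons may be connected to only one input, the bound improves to $c\,n^{-2p/(2p+K)}$.*

**Remark 2.** All lower bounds hold for any truncation level of at least $C+1$, including the level $c\log n$ used in [8]. In the uniform model some upper restriction on the network size is necessary: with $3n$ spare neurons per layer, any network can be made to interpolate the data by changing it on a set of arbitrarily small measure. The lower bound in Theorem 1 c) therefore uses a discrete design. Our proof of Theorem 2 b) needs bounded noise, and we do not know whether that statement holds for Gaussian noise.

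## 3 Size and approximation error of fully connected networks

### 3.1 Upper bounds

The first lemma combines the counting arguments of Goldberg and Jerrum [6] and of Bartlett et al. [1].

**Lemma 1.** *Let $\mathcal F$ be a class of ReLU networks with $W$ weights (including biases), $L\le n$ hidden layers and at most $r\le n$ neurons per layer. Then*
$$\log\Pi(\mathcal F,n^7)\le cW\min\{Lr+\log n,\ L\log n\}.$$
*In particular, $\log\Pi(\mathcal F(L,r),n^7)\le c\Lambda V$ for $r\ge3$.*

*Proof.* Let $N=n^7$. By Lemma 17 in [1], any $s$ polynomials $P_i$ of degree at most $D$ in $W$ variables produce at most $2(2esD)^W$ vectors $(\mathbf 1\{P_i>0\})_i$.

Fix an input and prescribe which neurons are active. Then all pre-activations and the output are polynomials of degree at most $L+1$ in the weights. Over all $N$ pairs $(x_i,t_i)$ and all prescriptions, this gives at most $N(Lr+1)2^{Lr}$ polynomials. Their signs determine, layer by layer, the active neurons and then $\mathbf 1\{f(x_i)>t_i\}$. This proves the first bound.

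Alternatively, once the active neurons in the earlier layers are known for all $N$ inputs, the next layer is governed by at most $Nr$ polynomials. Hence $\Pi\le\big(2(2eNr(L+1))^W\big)^{L+1}$, which is the second bound. For $\mathcal F(L,r)$ we have $W\le c(dr+Lr^2)$. ∎

We use Lemma 1 through the following observation.

**(R)** Suppose $\log\Pi(\mathcal F,n^7)\le H$ and $N(2bn^2+1)\le n^7$. Evaluate $T_b(f-m)$ at $N$ given points and round the values up to multiples of $n^{-2}$. As $f$ ranges over $\mathcal F$, at most $e^H$ vectors arise. The same holds for $T_bf$.

Indeed, the rounded vector is determined by comparing $f(x_i)$ with $m(x_i)+jn^{-2}$ for $|j|\le bn^2$.

Next we need Theorem 3.1 of Nagler [12]. For smoothness at most one it is due to Shen, Yang and Zhang [18], and for constant width it is contained in Theorem 2 b) of [8]. After rescaling it reads as follows.

**(A)** Fix $p'>0$, $K'\in\mathbb N$, $C>0$ and a cube in $\mathbb R^{K'}$. Let $g$ be $(p',C)$-smooth, with $g$ and its derivatives of order less than $p'$ bounded by $C$. If $L$ and $r$ exceed a constant depending on $p'$ and $K'$, then some network of depth $L$ and width $r$ approximates $g$ uniformly on the cube with error at most $c\,(L^2r^2\log r)^{-p'/K'}$.

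**Lemma 2.** *If $L$ and $r$ exceed suitable constants, then for every $m\in\mathcal H$ there is $f^*\in\mathcal F(L,r)$ with $|f^*-m|\le cU^{-2\alpha}$ on $[-1,1]^d$. Its first hidden layer uses at most $d^*$ neurons, each connected to one input.*

*Proof.* We compose networks as in Theorem 3 of [8]. The first layer computes $\sigma(x^{(i)}+1)$ for the at most $d^*$ coordinates that occur in $m$. Each function $g$ in the definition of $m$ is replaced by the network from (A) on $[-C-1,C+1]^{K'}$, with depth $\lfloor(L-1)/l\rfloor$ and width $\lfloor r/d^*\rfloor$. Networks of the same level are placed in parallel.

Each $g$ is Lipschitz continuous because $p'\ge1$. So if its inputs have error at most $\epsilon\le1$, its output has error at most $c\epsilon+cU^{-2\alpha}$. Induction over the $l$ levels gives the claim, and all errors stay below $1$ once $U$ exceeds a constant. ∎

### 3.2 Lower bounds

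Fix a smooth $\psi:\mathbb R^K\to[0,1]$ that is supported in $(-1,1)^K$ and equals $1$ on $[-\frac12,\frac12]^K$. Partition $[-1,1]^K$ into $J=M^K$ equal cubes with centres $z_j$. For $\varepsilon\in\{-1,1\}^J$ put
$$h_\varepsilon(z)=\sum_{j=1}^J\varepsilon_j\,\psi\big(M(z-z_j)\big).\tag{3}$$
By Hoeffding's inequality, at most a fraction $e^{-J/8}$ of all sign vectors lies within Hamming distance $J/4$ of a given one.

**Lemma 3.** *Let $\mathcal A$ be a set of architectures. Suppose that the networks with $K$ inputs and architecture in $\mathcal A$ together produce fewer than $e^{J/8}$ vectors $(\mathbf 1\{f(z_j)>0\})_{j\le J}$. Then there is $m\in\mathcal H$ such that*
$$\|T_\beta f-m\|_\mu^2\ge cJ^{-2\alpha}\qquad\text{for all }(L,r)\in\mathcal A,\ f\in\mathcal F(L,r).$$
*Here $\mu$ may be the uniform distribution on $[-1,1]^d$ or on the $J$ points $(z_j,0)$.*

*Proof.* Choose $\varepsilon$ differing from each of the given sign patterns in at least $J/4$ positions. Let $m(x)=cM^{-p}h_\varepsilon(x^{(1)},\dots,x^{(K)})$.

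For small $c$ this is a model of level $1$. It is also a model of level $l$, after decreasing $c$. To see this, compose $l-1$ times with a smooth compactly supported function that equals a small multiple of $z^{(1)}$ on $[-1,1]^K$.

For $u\in[-\frac1{2M},\frac1{2M}]^K$ and $y\in[-1,1]^{d-K}$, the map $z\mapsto f(z+u,y)$ is a network with $K$ inputs and the same architecture as $f$. Hence $|T_\beta f-m|\ge cM^{-p}$ at no fewer than $J/4$ of the points $(z_j+u,y)$. Now integrate over $(u,y)$, or take $(u,y)=0$. ∎

A *$(\gamma,D)$-packing for $\mu$* is a set of at least $e^D$ functions that are bounded by $1$ on $[-1,1]^d$ and have pairwise $L_2(\mu)$-distance at least $\gamma$.

The next lemma says that each of the $dr$ weights of the first layer carries about $L\log r$ bits, and that these bits are visible at a constant scale in $L_2$. It uses the iterated zigzag function of Telgarsky [21]. The fact that periodic ridge functions in different directions are far apart has been used in hardness results for learning, see Shamir [17].

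**Lemma 4.** *There are absolute constants $\gamma,\theta\in(0,1]$ such that, if $d\ge2$ and $L,r$ exceed absolute constants, $\mathcal F(L,r)$ contains a $(\gamma,\theta V)$-packing for the uniform distribution on $[-1,1]^d$.*

*Proof.* It suffices to construct two packings, of logarithmic sizes $cU^2$ and $c\,dLr\log r$, and to take the larger one.

In the *first step* we construct the packing of logarithmic size $cU^2$. Use (3) in dimension one, as a function of $x^{(1)}$. Since $h_\varepsilon/M$ has a bounded Lipschitz constant, (A) gives networks $f_\varepsilon$ with $|f_\varepsilon-h_\varepsilon|\le\frac12$, provided $M=\lfloor cU^2\rfloor$ with $c$ small. A greedy choice gives $e^{M/8}$ sign vectors with pairwise Hamming distance at least $M/4$. The corresponding functions $\frac23f_\varepsilon$ are bounded by $1$, and their squared distances are at least $\frac14\cdot\frac12\cdot\frac49$.

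In the *second step* we define the networks of the other packing. Write $x=(x^{(1)},x')$ and set
$$k=\lfloor r/3\rfloor,\qquad b=2\lfloor(r-1)/2\rfloor,\qquad Q=b^{L-3}.$$
For $j\le k$ let $I_j=[-1+\frac{2j-2}k,\,-1+\frac{2j-1}k]$. Given $w_1,\dots,w_k\in\mathbb R^{d-1}$ of norm at most $Q/8$, put $B=\sqrt d\,Q$ and
$$z(x)=\sum_{j=1}^k\sigma\Big(w_j^\top x'+B-2Bk\operatorname{dist}(x^{(1)},I_j)\Big)-B.$$
On the cube, $z$ is computed by three hidden layers with $k+1$, $3k$ and $k$ neurons. The intervals are at least $1/k$ apart and $0\le w_j^\top x'+B\le2B$. Hence $z(x)=w_j^\top x'$ whenever $x^{(1)}\in I_j$.

Let $\tau(t)=\operatorname{dist}(bt,2\mathbb Z)$ on $[0,1]$, extended continuously by constants. This function needs one layer with $b+1\le r$ neurons. Its $(L-3)$-fold iterate equals $\operatorname{dist}(Qt,2\mathbb Z)$ on $[0,1]$. Applying the iterate to $\frac12+2z(x)/Q$ gives a network $g_{w_1,\dots,w_k}\in\mathcal F(L,r)$ with values in $[0,1]$. Since $4$ divides $Q$,
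$$g_{w_1,\dots,w_k}(x)=2\operatorname{dist}(w_j^\top x',\mathbb Z)\qquad\text{if }x^{(1)}\in I_j\text{ and }|w_j^\top x'|\le Q/4.\tag{4}$$

In the *third step* we separate two directions. Let $X'$ be uniform on $[-1,1]^{d-1}$ and let $\|u\|\ge1$. Then $u^\top X'$ has a log-concave density $\rho$ with variance at least $\frac13$. A log-concave density on $\mathbb R$ with variance one is bounded by $1$ ([10], Lemma 5.5), so $\rho\le\sqrt3$. By unimodality, $\sum_{i\in\mathbb Z}\rho(t+i)\le1+\sup\rho\le3$. Therefore
$$\mathbf P\{\operatorname{dist}(u^\top X',\mathbb Z)\le1/24\}\le1/4.$$
Now let $\|w\|,\|\tilde w\|\le Q/8$ and $\|w\pm\tilde w\|\ge1$. By Chebyshev's inequality, each of $|w^\top X'|$ and $|\tilde w^\top X'|$ exceeds $Q/4$ with probability at most $\frac1{12}$. Moreover, for all real $s,t$,
$$|\operatorname{dist}(s,\mathbb Z)-\operatorname{dist}(t,\mathbb Z)|=\min\{\operatorname{dist}(s-t,\mathbb Z),\operatorname{dist}(s+t,\mathbb Z)\}.$$
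Consider two networks that use $w$ and $\tilde w$ in position $j$. Given $X^{(1)}\in I_j$, it follows from (4) that they differ by at least $\frac1{12}$ with probability at least $1-\frac24-\frac2{12}=\frac13$.

In the *last step* we count. Let $\mathcal W$ be a maximal subset of the ball of radius $Q/8$ with $\|w\pm\tilde w\|\ge1$ for distinct elements. The unit balls around the points $\pm w$ cover that ball, so $N:=|\mathcal W|\ge\frac12(Q/8)^{d-1}$.

At most $2^kN^{k/2}$ words in $\mathcal W^k$ differ from a given word in fewer than $k/2$ positions. So there are $(N/4)^{k/2}$ words that differ pairwise in at least $k/2$ positions. The corresponding networks have squared distance at least
$$\frac k2\cdot\frac1{2k}\cdot\frac13\cdot\frac1{144}=\frac1{1728}.$$
Finally, $\frac k2\log(N/4)\ge\frac k2(d-1)\log(Q/64)\ge c\,dLr\log r$. ∎

We now fix $L_0$ and $r_0\ge6$ so that Lemmas 2 and 4 apply to $(L,\lfloor r/2\rfloor)$ for all $(L,r)\in\mathcal A_0$. Halving the width changes $U$ and $V$ only by bounded factors.

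## 4 Bounds on the $L_2$-error of least squares estimates

### 4.1 An upper bound

The following oracle inequality is of a standard type. We include its proof because we need it without logarithmic factors for an unbounded class.

**Lemma 5.** *Let $\log\Pi(\mathcal F,n^7)\le H$ with $H\ge1$. For every distribution in $\mathcal D$,*
$$\mathbf E\sup_f\|T_\beta f-m\|_\mu^2\le c\Big(\frac Hn+\inf_{f^*\in\mathcal F}\|f^*-m\|_\mu^2\Big),$$
*where the supremum is over all least squares estimates in $\mathcal F$.*

*Proof.* Fix $f^*\in\mathcal F$ and let
$$Z=\sup_{f\in\mathcal F}\big(4\langle\xi,f-m\rangle_n-\|f-m\|_n^2\big)_+.$$
By (1), every least squares estimate satisfies
$$\|f-m\|_n^2\le Z+2\|f^*-m\|_n^2-4\langle\xi,f^*-m\rangle_n+2/n.\tag{5}$$

We have $Z\le4\|\xi\|_n^2$. Hence the event $\|\xi\|_n^2>n$ contributes at most $4\mathbf E\|\xi\|_n^4/n\le c/n$ to $\mathbf EZ$. Outside this event, only functions with $\|f-m\|_n\le4\sqrt n$ contribute to $Z$, and these satisfy $|f(X_i)-m(X_i)|\le4n$. Rounding as in (R) changes the expression in $Z$ by at most $13/n$ and leaves at most $e^H$ vectors $u$. Each of them satisfies
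$$\mathbf E\Big\{\exp\Big(\tfrac n8\big(4\langle\xi,u\rangle_n-\|u\|_n^2\big)\Big)\,\Big|\,X_1,\dots,X_n\Big\}\le1.$$
Jensen's inequality gives $\mathbf EZ\le8\log(1+e^H)/n+c/n$. Together with (5) and $|T_\beta f-m|\le|f-m|$, this proves the assertion for the empirical norm.

To pass to $\|\cdot\|_\mu$ we use Theorem 11.2 of [7]. For a class $\mathcal G$ bounded by $B$, it states that
$$\mathbf P\{\exists g\in\mathcal G:\|g\|_\mu-2\|g\|_n>\epsilon\}\le3\,\mathbf E\mathcal N\cdot e^{-n\epsilon^2/(288B^2)},$$
where $\mathcal N$ is the empirical $L_2$ covering number of radius $\sqrt2\epsilon/24$ on $2n$ sample points. For $\mathcal G=\{T_\beta f-m:f\in\mathcal F\}$ and $\epsilon\ge n^{-1/2}$, (R) gives $\mathcal N\le e^H$. Integrating over $\epsilon$ yields $\mathbf E\sup_g(\|g\|_\mu-2\|g\|_n)_+^2\le cH/n$. ∎

### 4.2 A lower bound for every minimizer

In this subsection $\mu$ is any distribution on $[-1,1]^d$, $m\in\mathcal H$, and the noise is independent of the design with distribution $\nu$. Put $v_f=T_1(f-m)$. Since $\beta\ge C+1$,
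$$\|T_\beta f-m\|_\mu\ge\|v_f\|_\mu.\tag{6}$$
We first show that every least squares estimate is correlated with the noise.

**Lemma 6.** *For all $\gamma,\theta\in(0,1]$ there are constants $c_1,c\geq1$ with the following property. Let $(L,r)\in\mathcal A_0$ satisfy $c_1nU^{-4\alpha}\le V\le n$, and let $\mathcal F(L,\lfloor r/2\rfloor)$ contain a $(\gamma,\theta V)$-packing for $\mu$. Then, with probability at least $1-ce^{-V/c}$,*
$$\sum_{i=1}^n\xi_iv_f(X_i)\ge V/c$$
*for all least squares estimates $f$ in all classes $\mathcal F(L',r')$ with $L'\ge L$ and $r'\ge r$.*

*Proof.* Since $V\ge U^2$, the assumption implies
$$V\ge n^{1/(2\alpha+1)}.\tag{7}$$

In the *first step* we transfer the packing to the sample. Keep a subset $\mathcal G$ of $\lceil\exp(\gamma^4\theta V/128)\rceil$ of its functions. By Hoeffding's inequality, a given pair satisfies $\|g-\tilde g\|_n^2<\gamma^2/2$ with probability at most $e^{-\gamma^4n/32}$. So all pairs in $\mathcal G$ have empirical distance at least $\gamma/\sqrt2$, except with probability $2e^{-\gamma^4n/64}$. We condition on design points with this property.

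In the *second step* we bound $S=\max_{g\in\mathcal G}|\sum_i\xi_ig(X_i)|$ from below. We use Sudakov's minoration for independent random signs $\varepsilon_i$ (Talagrand [20], Section 6.4). It states that if $t_1,\dots,t_N\in[-1,1]^n$ have pairwise Euclidean distance at least $\Delta$, then
$$\mathbf E\max_j\sum_i\varepsilon_it_{j,i}\ge c\min\{\Delta\sqrt{\log N},\ \Delta^2\}.$$
Let $(\xi_i')$ be an independent copy of $(\xi_i)$. Symmetrization and Jensen's inequality give
$$2\,\mathbf ES\ge\mathbf E\max_g\sum_i(\xi_i-\xi_i')g(X_i)\ge\mathbf E|\xi_1-\xi_1'|\cdot\mathbf E\max_g\sum_i\varepsilon_ig(X_i).$$
Since $V\le n$, we obtain $\mathbf ES\ge2a\sqrt{nV}$ for some $a=a(\gamma,\theta,\nu)>0$. By the bounded differences inequality, $S\ge a\sqrt{nV}$ except with probability $e^{-a^2V/2}$.

In the *last step* we construct a competitor. Define
$$\Gamma(f)=\sum_{i=1}^n\big(\xi_i^2-|Y_i-f(X_i)|^2\big),\qquad\delta=a\sqrt{V/n}.$$
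If $c_1$ is large, Lemma 2 gives $f^*\in\mathcal F(L,\lfloor r/2\rfloor)$ with $|f^*-m|\le\delta/5$. By Hoeffding's inequality,
$$2\sum_i\xi_i(f^*-m)(X_i)\ge-a^2V/4$$
except with probability $e^{-25a^2V/128}$. Let $g$ attain the maximum in $S$. With the appropriate sign, $f_0=f^*\pm\delta g\in\mathcal F(L,r)$ satisfies
$$\Gamma(f_0)\ge2\delta S-\frac{a^2V}4-n\Big(\frac{6\delta}5\Big)^2\ge0.3\,a^2V.$$
Every least squares estimate $f$ in a class containing $f_0$ has $\Gamma(f)\ge\Gamma(f_0)-1$. On the other hand, $|\xi_i|\le1$, so truncating $f-m$ at $1$ moves it closer to $\xi_i$. Hence
$$\Gamma(f)\le\sum_i\big(\xi_i^2-(\xi_i-v_f(X_i))^2\big)\le2\sum_i\xi_iv_f(X_i).$$
In view of (7), the assertion follows. ∎

It remains to rule out that this correlation comes from narrow spikes at the sample points. With bounded noise a spike contributes at most $1$ to the sum. But the narrower the spikes are, the more functions are needed to hit the random sample points with them. So a correlation comparable to the entropy of the class requires a large $L_2(\mu)$-norm. The next lemma makes this precise. Its proof uses an auxiliary sample of size $n^2$, a device due to Devroye [3].

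**Lemma 7.** *Let $\log\Pi(\mathcal F,n^7)\le H$ with $H>0$, and let $t\ge1$. With probability at least $1-2e^{-H}$, every $f\in\mathcal F$ with $\sum_i\xi_iv_f(X_i)\ge t$ satisfies*
$$\|v_f\|_\mu^2\ge\frac{He^{-6H/t}-2}{2n}.$$

*Proof.* Put $\lambda=6H/t$ and $\rho=(He^{-\lambda}-2)/(2n)$. We may assume $\rho>0$. Let $E$ be the event that some $f\in\mathcal F$ has $\sum_i\xi_iv_f(X_i)\ge t$ and $\|v_f\|_\mu^2<\rho$.

Generate the design as $X_i=Z_{i,j_i}$. Here the $Z_{i,j}$ $(i,j\le n)$ have distribution $\mu$, the indices $j_i$ are uniform on $\{1,\dots,n\}$, and all these variables and the $\xi_i$ are independent.

On $E$, choose such an $f$ depending only on the data. Given the data and the indices, the unused $Z_{i,j}$ are i.i.d. with distribution $\mu$. By Markov's inequality, with conditional probability at least $\frac12$,
$$\frac1n\sum_{i,j}v_f(Z_{i,j})^2\le1+2n\rho.$$
Round the values $v_f(Z_{i,j})$ as in (R) to an array $u=(u_{i,j})$ with entries in $[-1,1]$. We conclude that, with probability at least $\mathbf P(E)/2$, some rounded array satisfies
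$$\frac1n\sum_{i,j}u_{i,j}^2\le2+2n\rho=He^{-\lambda}\qquad\text{and}\qquad\sum_i\xi_iu_{i,j_i}\ge t/2.\tag{8}$$

Now condition on all $Z_{i,j}$ instead. By (R) there are at most $e^H$ rounded arrays. Fix one that satisfies the first condition in (8). For $|y|\le1$ we have $e^{\lambda y}\le1+\lambda y+e^\lambda y^2$. Since $\mathbf E\xi_i=0$,
$$\mathbf E\exp\Big(\lambda\sum_i\xi_iu_{i,j_i}\Big)\le\prod_i\Big(1+\frac{e^\lambda}n\sum_ju_{i,j}^2\Big)\le e^H.$$
So the second condition in (8) has probability at most $e^{H-\lambda t/2}=e^{-2H}$. A union bound gives $\mathbf P(E)/2\le e^{-H}$. ∎

## 5 Proofs of the main results

### 5.1 Proof of Theorem 2

We begin with b). Lemma 4 supplies the packing required in Lemma 6. Apply Lemma 7 with $t=V/c$ and with $H=c\Lambda V\ge V$ from Lemma 1. Together with (6), this shows that with probability at least $1-ce^{-V/c}$,
$$\mathrm{err}^-(L,r)\ge\frac{Ve^{-c\Lambda}-2}{2n}.\tag{9}$$
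No bound on $\Lambda$ has been used so far. If $\Lambda\le\Lambda_0$, then b) follows from (9) and (7).

The upper bound in a) follows from Lemmas 1, 2 and 5. If $V/n\ge c_1U^{-4\alpha}$, the lower bound follows from b). Otherwise, apply Lemma 1 to networks with $K$ inputs. They produce at most $e^{cU^2}$ sign patterns on any $n^7$ points. So Lemma 3 applies with $J\asymp U^2$ and gives the lower bound $cU^{-4\alpha}$. ∎

### 5.2 Proof of Theorem 1

Let $d'=d\sqrt{\log n}$ in case a) and $d'=d$ otherwise. Put $\varphi=\varphi_n(d')$ and $U_*=\varphi^{-1/(4\alpha)}$. The numbers $U_*^{2+4\alpha}/n$ and $d'U_*^{1+4\alpha}/n$ are both at most $1$, and the larger one is bounded away from zero. Hence, for some fixed $\eta'>0$,
$$\frac{U_*^2+d'U_*}n\asymp U_*^{-4\alpha}=\varphi,\qquad n^{\eta'}\le U_*\le s_n.\tag{10}$$

*Upper bounds.* In a), take $L=L_0$ and $r=\lceil U_*/\sqrt{\log n}\rceil$. In b) and c), take $r=r_0$ and $L=\lceil U_*\rceil$. Then $\Lambda$ is bounded, $U\asymp U_*$ and $V\asymp n\varphi=o(n)$. Theorem 2 a) gives the claim.

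For the lower bounds, let $B\ge1$ be a constant to be chosen. Call an architecture *small* if $U\le BU_*$ and *large* otherwise. At most $n^2$ architectures are small or satisfy $V\le n$.

*Lower bounds in a) and b).* A large architecture has $r\ge n^{\eta'/2}$ in case a) and $L\ge\log n$ in case b). So $\Lambda$ is bounded, and by (10)
$$V\ge c(U^2+d'U)\ge cBn\varphi\ge cBnU^{-4\alpha},\tag{11}$$
with constants independent of $B$. Choose $B$ so large that Theorem 2 b) applies. By (7) and a union bound, for every $m\in\mathcal H$, with probability at least $\frac12$ all large architectures in $\mathcal A$ have $\mathrm{err}^-\ge c\varphi$.

Now consider a small architecture in $\mathcal A$, with $K$ inputs. We claim that $\log\Pi\le cU_*^2$.

- In case b), Lemma 1 gives $\log\Pi\le cL(L+\log n)\le cU_*^2$.
- In case a), it gives $\log\Pi\le cL^2r^2\log n$. This is at most $cU^2$ if $r\ge n^{\eta'/2}$, and at most $c(\log n)^3n^{\eta'}\le U_*^2$ otherwise.

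So Lemma 3 applies to all small architectures together, with $J\asymp U_*^2$. It yields one $m\in\mathcal H$ for which each of them has error at least $c\varphi$. This $m$ proves the lower bound in the uniform model.

*The uniform model with $V\le n$.* For arbitrary small architectures with $K$ inputs, Lemma 1 gives $\log\Pi\le cU_*^2\log n$. Lemma 3 with $J\asymp U_*^2\log n$ yields $m\in\mathcal H$ such that
$$\mathrm{err}^-(L,r)\ge c\,\varphi\,(\log n)^{-2\alpha}\qquad\text{for all small }(L,r).\tag{12}$$
Large architectures still satisfy (11). They also satisfy $\Lambda\le c\log n/\log\log n$. This is clear for $r\ge\sqrt{\log n}$, and otherwise it follows from $L\ge\log n$. Now (9), (7) and a union bound give the last assertion of the theorem.

*Lower bound in c).* Keep $J$ and $m$ from the previous paragraph. Note that $J\le n$.

Draw $n$ independent uniform points in the cube, and apply the first step of the proof of Lemma 6 to the packings of Lemma 4. A union bound shows that there is a realization whose empirical measure $\mu_1$ has the following property. For every $(L,r)\in\mathcal A_0$ with $V\le n$, the class $\mathcal F(L,\lfloor r/2\rfloor)$ contains a $(\gamma/\sqrt2,\theta'V)$-packing for $\mu_1$, where $\theta'>0$ is an absolute constant.

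Let $\mu_2$ be uniform on the $J$ points $(z_j,0)$. We use the design $\mu=(\mu_1+\mu_2)/2$, the regression function $m$, and independent noise with distribution $\nu$. Then (12) remains valid by Lemma 3, and the packings are $\gamma/2$-separated in $L_2(\mu)$. By (11), for large $B$ Lemma 6 applies to every large architecture with $V\le n$.

If $V>n$, decrease $L$ or $r$ one step at a time within $\mathcal A_0$ until $V$ falls into $(n/8,n]$. This is possible because each step changes $V$ by a factor of at most $8$, and $V\le n$ at $(L_0,r_0)$. The resulting architecture is large, since small ones have $V\le cn\varphi\sqrt{\log n}=o(n)$. So Lemma 6 and a union bound show that, with probability tending to one,
$$\sum_i\xi_iv_f(X_i)\ge c\min\{V,n\}\tag{13}$$
for all least squares estimates $f$ in all large architectures.

We claim that, with probability tending to one, all these estimates satisfy
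$$\sum_iv_f(X_i)^2\ge\frac{c\min\{V,n\}}{\log n}.\tag{14}$$
For $V>n$ this follows from (13) and the Cauchy–Schwarz inequality. For $V\le n$, condition on the design points and use (R) with $H=cV\log n$. By Hoeffding's inequality, except with probability $e^{-H}$, all rounded vectors $u$ satisfy
$$\sum_i\xi_iu_i\le2\Big(H\sum_iu_i^2\Big)^{1/2}.$$
Rounding changes each of the two sums by at most $2/n$. So (14) follows from (13) and a union bound over the architectures.

Finally, $\mu$ has at most $2n$ atoms, each of mass at least $1/(2n)$. By Chernoff's bound, an atom $x$ occurs more than $n\mu(\{x\})\log n$ times in the sample with probability at most $(e/\log n)^{(\log n)/2}$. Hence, with probability tending to one, $\|v\|_n^2\le\|v\|_\mu^2\log n$ for all functions $v$. By (6), (11) and (14), all large architectures then satisfy
$$\mathrm{err}^-(L,r)\ge\frac{c\min\{V,n\}}{n(\log n)^2}\ge\frac{c\,\varphi}{(\log n)^2}.$$
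Together with (12), this proves c). ∎

### 5.3 Proof of Proposition 1

a) Let $r_*=(n/d)^{1/(2\alpha+1)}$. If $r\le r_*$, then Lemma 1 and Lemma 3 with $J\asymp r_*\log n$ give the claim.

If $r>r_*$, put $k=\lfloor r_*/3\rfloor$. Consider the $N=k(d-1)\le n$ points $(j/k,e_i)$, where $1\le j\le k$ and $e_1,\dots,e_{d-1}$ are the unit vectors of $\mathbb R^{d-1}$. The hat function $h(t)=(1-|t|)_+$ needs three neurons. So the networks
$$b_0+b_1\sum_{j=1}^kh\big(2kx^{(1)}-2j+w_j^\top x'\big),\qquad w_j\in[0,1]^{d-1},$$
belong to $\mathcal F(1,r)$, and they take arbitrary values at these $N$ points.

Give mass $1/n$ to $N-1$ of the points and the remaining mass to the last one. Let $m=0$ and let the noise be a random sign. In expectation, at least $(N-1)/e$ of the first $N-1$ points are observed exactly once. By (1), a least squares estimate has absolute value at least $\frac12$ at all but at most four of them. Its expected error is therefore at least $cN/n\asymp(d/n)^{2\alpha/(2\alpha+1)}$.

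b) Both classes contain the network of Lemma 2, and $U\asymp s_n$. The first class has at most $c(d+r^2)$ weights, so Lemma 1 gives $\log\Pi\le c(d\log n+s_n^2)$. The second is contained in a union of at most $d^{d^*}$ classes with $d^*$ inputs, so $\log\Pi\le c(\log d+s_n^2)\le cs_n^2$. Lemma 5 gives both bounds. ∎
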